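\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\def\d{\mathrm{d}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\Var{\mathrm{Var}}
\newcommand{\Ind}[1]{\mathbf{1}(#1)}

\title{Consistency and speed of rare-event importance sampling without independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the importance sampling estimator $\hat p$ of a small probability $p$ in triangular schemes. For independent samples, Beh, Flayac, Morio and Simatos found a necessary and sufficient condition for its consistency. We strengthen their theorem in two ways. First, we obtain a necessary and sufficient condition for samples produced by an arbitrary Markov chain, with no assumption of mixing, reversibility or finite variance. It comes with upper and lower error bounds valid at every sample size, and for reversible chains it can be read off the Dirichlet form. Second, for chains with a uniform spectral gap, which include independent samples, we determine exactly the speeds $\zeta \leq n$ at which $\zeta(\hat p/p-1)$ vanishes, $n$ being the sample size. For a Gaussian half-space at distance $\alpha$ from the origin, we find the minimal sample size of an autoregressive sampler and we settle a conjecture of the same authors: standard Monte Carlo converges faster than importance sampling with the optimal Gaussian density if and only if $np \gg e^{2\alpha}$.
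\end{abstract}

\section{Introduction}

\subsection{Rare-event importance sampling along a Markov chain}

Let $f$ be a density on $\R^d$, let $A$ be a measurable set with indicator function $\xi_A$, and suppose that $p = \int f\xi_A > 0$ is to be estimated. Write $f|_A = f\xi_A/p$ and let $Y_A \sim f|_A$. Given an auxiliary density $g$ which is positive wherever $f|_A$ is, and samples $X_1, \ldots, X_n$ with density $g$, the importance sampling estimator $\hat p$ is defined by
\begin{equation} \label{eq:S}
	S := \frac{\hat p}{p} = \frac1n \sum_{i=1}^n \ell_A(X_i), \qquad \ell_A = \frac{f|_A}{g}.
\end{equation}
Beh, Flayac, Morio and Simatos~\cite[Theorem~1]{BFMS} proved that for independent samples, with $d$, $f$, $g$ and $A$ free to vary as $n \to \infty$,
\begin{equation} \label{eq:BFMS}
	\hat p/p \Rightarrow 1 \quad \text{if and only if} \quad \ell_A(Y_A)/n \Rightarrow 0.
\end{equation}
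This sharpens the Kullback--Leibler threshold of Chatterjee and Diaconis~\cite{CD}. The proof rests on the limit theory of independent arrays, so it does not apply when $g$ is sampled by a Markov chain, a practice going back to Hastings~\cite{Hastings}. Moreover, \cite[Section~4]{BFMS} leaves open the problem of finding a simple condition for the speed of convergence. This paper addresses both points, and each of Theorems~\ref{thm:main} and~\ref{thm:speed} contains~\eqref{eq:BFMS} as a special case.

For independent samples, the order of the mean absolute error is known from Klass~\cite{Klass}, and Block and Shetty~\cite{BS} describe the sample complexity of estimating a normalizing constant through an integrated coverage profile. Brown~\cite{Brown} obtains a condition of the same form as~\eqref{eq:BFMS} for one particular chain, the independence Metropolis--Hastings sampler. For chains satisfying a spectral gap condition, Rudolf and Schweizer~\cite{RS} and Hofstadler~\cite{Hofstadler} bound the error from above when the integrand has a moment of order larger than one. Finally, it is a classical idea to control a positive additive functional through its expectation from a given starting point: see Kartashov and Kulik~\cite{KK} for sufficient conditions in triangular schemes, and Ooi~\cite{Ooi} for an $L^2$ equivalence for a fixed symmetric process. Here we look for conditions which are necessary as well as sufficient, for each individual scheme, and which need no moment beyond $\E[S]=1$.

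\subsection{Triangular Markov setting} \label{sub:setting}

As in~\cite{BFMS}, the parameters $d, f, g, A, n$ depend on an index $r$ which is not displayed, and limits refer to $r \to \infty$. Asymptotic statements assume $n \to \infty$. We add one parameter, a Markov kernel $P$ leaving $g$ invariant, which may also depend on $r$. In~\eqref{eq:S}, $(X_i)_{i \in \Z}$ is then the stationary chain with kernel $P$ and marginal $g$. Stationarity is removed in Section~\ref{sub:general}.

We call $\hat p$ consistent if $S \Rightarrow 1$, where $\Rightarrow$ is convergence in distribution. Since $S \geq 0$ and $\E[S] = 1$, this is equivalent to $\delta \to 0$, where
\begin{equation} \label{eq:delta}
	\delta := \E|S-1| = 2\E(1-S)_+ = 2\E(S-1)_+.
\end{equation}

\subsection{Notation}

Throughout, $X \sim g$ and $N$ is a standard normal variable. The norms $\|\cdot\|_q$ and the scalar product $\langle\cdot,\cdot\rangle$ are relative to $g$. For $h \in L^1$ and $k \in \Z$ we set
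\[ S_h = \frac1n\sum_{i=1}^n h(X_i), \qquad P_kh(x) = \E[h(X_k) \mid X_0 = x]. \]
Thus $P_k = P^k$ for $k \geq 0$, and $P_{-k}$ is its adjoint. We write $a \wedge b = \min(a,b)$, and $a \ll b$ or $b \gg a$ when $a/b \to 0$. The letter $C$ stands for constants which do not depend on $r$.

\section{Conditions for consistency, and relation with independent sampling}

\subsection{A necessary and sufficient condition for every kernel}

The role of $\ell_A/n$ in~\eqref{eq:BFMS} is taken over by the function
\[ U = \frac1n \sum_{|k|<n} \Big(1 - \frac{|k|}{n}\Big) P_k\ell_A. \]
In words, $U(x)$ is the mean of $\hat p/p$ given that one sample, chosen uniformly, lies at $x$.

\begin{theorem} \label{thm:main}
	For any kernel $P$ leaving $g$ invariant, $\hat p/p \Rightarrow 1$ if and only if $U(Y_A) \Rightarrow 1$. More precisely, with $\Delta = \E[\,|U(Y_A)-1| \wedge 1\,]$, we have for every $n \geq 1$
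	\begin{equation} \label{eq:main}
		\frac{\Delta}{36} \leq \E\left|\frac{\hat p}{p} - 1\right| \leq 2\sqrt{\Delta}.
	\end{equation}
\end{theorem}

For independent samples $P_k\ell_A = 1$ when $k \neq 0$, so that $U = 1 + (\ell_A-1)/n$ and we recover~\eqref{eq:BFMS}.

Neither exponent in~\eqref{eq:main} can be improved, even for independent samples. If $g = f$ and $p = 1/2$, then $\Delta = 1/n$ and $\delta \sim \sqrt{2/(\pi n)}$. If $\ell_A$ takes the two values $1-\varepsilon$ and $n+1$, with $0<\varepsilon<1$, then $\delta \leq \|\ell_A-1\|_1 \leq 2\varepsilon$ while $\Delta \geq (n+1)\varepsilon/(n+\varepsilon) \geq \varepsilon$.

The function $U$ only involves the laws of the pairs $(X_i,X_j)$. That these laws decide consistency is a feature of Markov chains, as the following example shows. Take $g = f$ and $p = 1/n$. Let a random subset of $\{1,\ldots,n\}$ be the whole set with probability $n^{-2}$, a uniform singleton with probability $1-1/n$, and empty otherwise. Given this subset, draw the $X_i$ independently, from $f|_A$ for its elements and from $f|_{A^c}$ for the other indices. The $X_i$ are pairwise independent with density $f$, and $\P(S=1) = 1-1/n$. Yet $U(Y_A) = 2-1/n$.

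\subsection{Inhomogeneous chains, and proof of Theorem~\ref{thm:main}} \label{sub:general}

We first work in a wider setting. Let $X_1,\ldots,X_n$ be any Markov chain on standard Borel spaces, with arbitrary initial law and time-dependent transitions. Let $W_i \geq 0$ be a function of $X_i$, and assume only that $S = \sum_i W_i$ has mean one. This includes adaptive schemes, by taking the whole history as the state.

Enlarge the probability space with a marked index $J$, and define the probability measure $\P^*(\d\omega, J=i) = W_i(\omega)\P(\d\omega)$. Let $\cG = \sigma(J,X_J)$. Since $W_i$ is a function of $X_i$, for measurable $\varphi \geq 0$ we have
\[ \E^*[\varphi(S)] = \E[S\varphi(S)], \qquad \E^*[\varphi(S) \mid \cG] = \E[\varphi(S) \mid X_i] \ \text{ on } \{J=i\}. \]
We put $V_i = \E[S \mid X_i]$ and $V = V_J = \E^*[S \mid \cG]$.

The difficulty is that $S$ need not be integrable under $\P^*$, so that $S$ being close to one says nothing, a priori, about its conditional mean $V$. The next lemma supplies the missing control. It combines size-biasing, used in the spirit of~\cite{LPP}, with a last-exit argument from potential theory~\cite{Chung}. A related principle is the sharpness of the second moment method for hitting probabilities of Markov chains~\cite{BPP}.

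\begin{lemma} \label{lemma:key}
	Let $K>0$, $t \geq 0$ and $q = \P^*(S \leq K \mid \cG)$. Then
	\[ \E^*[q\,(S-2t)_+] \leq 2K\,\E(S-t)_+. \]
\end{lemma}

\begin{proof}
	Let $L_i = W_1+\cdots+W_i$, $R_i = W_i+\cdots+W_n$ and $q_i = \P(S \leq K \mid X_i)$. By the Markov property,
	\[ q_i \leq \P(R_i \leq K \mid X_i) = \P(R_i \leq K \mid X_1,\ldots,X_i). \]
	As $W_i(L_i-t)_+$ is a function of $X_1,\ldots,X_i$ and $L_i \leq S$, it follows that
	\[ \sum_i \E[W_iq_i(L_i-t)_+] \leq \E\Big[(S-t)_+\sum_i W_i\Ind{R_i \leq K}\Big] \leq K\,\E(S-t)_+. \]
	The last step holds because the indices with $R_i \leq K$, if there are any, form an interval $\{j,\ldots,n\}$ of total weight $R_j \leq K$. The reversed sequence is also a Markov chain, so the same bound holds for $\sum_i \E[W_iq_i(R_i-t)_+]$. We add the two bounds and use $(S-2t)_+ \leq (L_i-t)_+ + (R_i-t)_+$.
\end{proof}

\begin{theorem} \label{thm:general}
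	In the setting of this subsection, let $\Delta^* = \E^*[\,|V-1|\wedge1\,]$. Then
	\[ \tfrac29\,\Delta^* \leq \E|S-1| \leq 2\sqrt{\Delta^*}. \]
	Moreover, if $S \Rightarrow S_\infty$ under $\P$ and $V \Rightarrow V_\infty$ in $[0,\infty]$ under $\P^*$, then $\E[S_\infty] = \P(V_\infty<\infty)$. In particular, $S \Rightarrow 1$ if and only if $V \Rightarrow 1$, and $S \Rightarrow 0$ if and only if $V \Rightarrow \infty$.
\end{theorem}

\begin{proof}
	The upper bound is a truncated second moment estimate. Let $S' = \sum_i W_i\Ind{V_i \leq 2}$, so that $S' \leq S$. We have $\E[S'] = \P^*(V \leq 2)$ and $\E[S'^2] \leq \E[S'S] = \E^*[V; V \leq 2]$. Hence
	\begin{equation} \label{eq:second}
		\E(S'-1)^2 \leq \E^*[V-1; V \leq 2] + \P^*(V>2) = \E^*[(V-1)\wedge1],
	\end{equation}
	and~\eqref{eq:delta} gives $\delta \leq 2\E(1-S')_+ \leq 2\sqrt{\Delta^*}$.

	For the lower bound, let $q = \P^*(S \leq 2 \mid \cG)$. Then
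	\[ |V-1|\wedge1 \leq 1-q + q\,\E^*[\,|S-1| \mid \cG\,]. \]
	Since $|S-1| = (|S-1|\wedge1) + (S-2)_+$, taking expectations yields
	\[ \Delta^* \leq \E[S; S>2] + \E[S(|S-1|\wedge1)] + \E^*[q(S-2)_+]. \]
	The first term is at most $2\E(S-1)_+ = \delta$. The second is at most $\E(1-S)_+ + 2\E(S-1)_+ = 3\delta/2$. The third is at most $2\delta$, by Lemma~\ref{lemma:key} with $K=2$ and $t=1$. Thus $\Delta^* \leq 9\delta/2$.

	Now let $K>0$ and $q = \P^*(S \leq K \mid \cG)$. Lemma~\ref{lemma:key} with $t=0$ gives $\E^*[V; S \leq K] = \E^*[qV] = \E^*[qS] \leq 2K$. Also $\E^*[S; V \leq K] = \E^*[V; V \leq K] \leq K$. By Markov's inequality, for $M>0$,
	\[ \E[S; S \leq K] \leq \P^*(V \leq M) + \frac{2K}{M}, \qquad \P^*(V \leq K) \leq \E[S; S \leq M] + \frac KM. \]
	Letting $r$, then $M$, then $K$ go to infinity, with $K$ and $M$ continuity points of the limit laws, we get $\E[S_\infty] = \P(V_\infty<\infty)$. The criterion for $S \Rightarrow 0$ follows by extracting subsequences, since $S$ is tight and $[0,\infty]$ is compact.
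\end{proof}

From now on we return to the setting of Section~\ref{sub:setting}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
	Take $W_i = \ell_A(X_i)/n$. Under $\P^*$, the index $J$ is uniform and $X_J \sim f|_A$ is independent of it. Moreover $V_i = v_i(X_i)$ with $v_i = \frac1n\sum_{k=1-i}^{n-i}P_k\ell_A$, and $U = \frac1n\sum_i v_i$.

	Let $h = \ell_A\Ind{U \leq 2}$. Then $\E[S_h] = \P(U(Y_A) \leq 2)$ and $\E[S_hS] = \E[U(Y_A); U(Y_A) \leq 2]$. The computation leading to~\eqref{eq:second} gives
	\begin{equation} \label{eq:Sh}
		\delta^2/4 \leq \E(S_h-1)^2 \leq \E[(U(Y_A)-1)\wedge1] \leq \Delta.
	\end{equation}

	For the lower bound, let $\bar U = \frac1n\sum_{|k|<n}P_k\ell_A$, which dominates every $v_i$. Consider the estimator built on $3n$ samples. Its mean absolute error is at most $\delta$, by stationarity and the triangle inequality. Its functions $v'_i$ satisfy $v'_i \geq \bar U/3$ for $n < i \leq 2n$, that is, for one third of the indices. Theorem~\ref{thm:general} therefore gives $\frac13\P(\bar U(Y_A)>6) \leq \frac92\delta$. On $\{\bar U \leq 6\}$ we have $|U-1| \leq \frac5n\sum_i(|v_i-1|\wedge1)$. Consequently $\Delta \leq \frac{27}{2}\delta + 5\Delta^* \leq 36\delta$.
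\end{proof}

\subsection{Reversible chains: comparison to independent sampling}

In this subsection $P$ is reversible, with Dirichlet form $\cE(\phi) = \langle\phi,\phi-P\phi\rangle$. The condition can then be expressed through a single step of the chain. Define
\[ \Gamma = \sup\big\{\E[\phi(Y_A)] - \E[\phi(X)] \,:\, \|\phi\|_\infty \leq 1,\ n\cE(\phi) \leq 1\big\}. \]
This measures how well $f|_A$ can be told apart from $g$ by bounded functions which vary slowly along the chain.

\begin{theorem} \label{thm:reversible}
	If $P$ is reversible, then $\hat p$ is consistent if and only if $\Gamma \to 0$. More precisely, $\delta/\sqrt3 \leq \Gamma \leq 2\Delta + \sqrt{8\Delta+2/n}$.
\end{theorem}

\begin{proof}
	We use a resolvent norm, as in Kipnis and Varadhan~\cite{KV}. For $x \in [-1,1]$ let
	\[ F(x) = \frac1n\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)x^{|k|}, \qquad G(x) = \frac1{1+n(1-x)}. \]
	For $b,\phi \in L^2$ we have $\E[S_b^2] = \langle b,F(P)b\rangle$ and $\langle\phi,G(P)^{-1}\phi\rangle = \|\phi\|_2^2 + n\cE(\phi)$. We first check that
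	\begin{equation} \label{eq:FG}
		F \leq 3G, \qquad G \leq 2F+1/n, \qquad 1+x \leq 2nF(x).
	\end{equation}
	Let $0 \leq x<1$ and $y = n(1-x)$. Then $1/n \leq F \leq 1\wedge(2/y) \leq 3G$. Chebyshev's sum inequality and $x^n \leq 1/(1+y)$ give $F \geq \frac1{2n}\sum_{k=0}^{n-1}x^k = (1-x^n)/(2y) \geq G/2$. The case $x=1$ follows by continuity. For $x<0$ we have $1/(3n) \leq G \leq 1/n$. Also $nF \leq 1$, since $\sum_{k=1}^{n-1}(1-k/n)x^k \leq 0$ by the alternating series bound, and
	\[ nF(x) = \frac{1+x}{1-x} - \frac{2x(1-x^n)}{n(1-x)^2} \geq \frac{1+x}2. \]
	This proves~\eqref{eq:FG}.

	Consider on $L^1$ the seminorm $\mathcal N(w) = \inf_{b \in L^2}\{\|w-b\|_1 + \langle b,G(P)b\rangle^{1/2}\}$. Since $F \leq 3G$, we have $\delta \leq \sqrt3\,\mathcal N(\ell_A-1)$. As $\mathcal N \leq \|\cdot\|_1$, the Hahn--Banach theorem provides $\phi$ with $\|\phi\|_\infty \leq 1$ such that $\langle\phi,w\rangle \leq \mathcal N(w)$ for all $w$, with equality at $w = \ell_A-1$. Choosing $w = b = G(P)^{-1}\phi$ shows that $\langle\phi,G(P)^{-1}\phi\rangle \leq 1$. Hence $n\cE(\phi) \leq 1$ and $\mathcal N(\ell_A-1) \leq \Gamma$, which is the first bound.

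	For the second, take $h$ as in~\eqref{eq:Sh}. It is bounded because $\ell_A \leq nU$. Let $m = \E[h(X)] \in [1-\Delta,1]$ and $\bar h = h-m$. Then $\|\ell_A-1-\bar h\|_1 \leq 2\Delta$ and $\langle\bar h,F(P)\bar h\rangle = \Var(S_h) \leq \Delta$. Because $h \geq 0$,
	\[ \|h\|_2^2 \leq \langle h,h+Ph\rangle = 2m^2 + \langle\bar h,\bar h+P\bar h\rangle \leq 2m^2+2n\Delta, \]
	by the third inequality of~\eqref{eq:FG}. So $\|\bar h\|_2^2 \leq 1+2n\Delta$, and the second inequality gives $\langle\bar h,G(P)\bar h\rangle \leq 4\Delta+1/n$. Any $\phi$ allowed in $\Gamma$ has $\langle\phi,G(P)^{-1}\phi\rangle \leq 2$, so Cauchy--Schwarz yields $\langle\ell_A-1,\phi\rangle \leq 2\Delta+\sqrt{8\Delta+2/n}$. The equivalence now follows from Theorem~\ref{thm:main}.
\end{proof}

Peskun~\cite{Peskun} and Tierney~\cite{Tierney} order asymptotic variances by means of Dirichlet forms. Theorem~\ref{thm:reversible} gives an analogue for consistency, which remains meaningful when all variances are infinite. Let $\gamma$ be the spectral gap of $P$, i.e., the largest constant such that $\cE(\phi) \geq \gamma\Var(\phi(X))$ for all $\phi \in L^2$.

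\begin{lemma} \label{lemma:comparison}
	Let $P$ and $P'$ be reversible with respect to $g$, with Dirichlet forms $\cE$ and $\cE'$, and used with sample sizes $n$ and $n'$. If $n'\cE' \geq c\,n\cE$ for a fixed $c>0$, then consistency for $(P,n)$ implies consistency for $(P',n')$. In particular:
	\begin{itemize}
		\item $\ell_A(Y_A)/n \Rightarrow 0$ is necessary for consistency, so that no reversible chain improves on independent sampling;
		\item $\ell_A(Y_A)/(\gamma n) \Rightarrow 0$ is sufficient, so that~\eqref{eq:BFMS} holds unchanged if $\inf\gamma>0$.
	\end{itemize}
\end{lemma}

\begin{proof}
	We may assume $c \leq 1$. If $\phi$ is allowed in $\Gamma'$, then $\sqrt c\,\phi$ is allowed in $\Gamma$, whence $\Gamma' \leq \Gamma/\sqrt c$. Independent sampling has Dirichlet form $\Var(\phi(X))$, and $\gamma\Var(\phi(X)) \leq \cE(\phi) \leq 2\Var(\phi(X))$. The two claims follow from~\eqref{eq:BFMS}, by comparison with $n$ and with $\lceil\gamma n\rceil$ independent samples respectively. In the second case $\gamma n \to \infty$, because $\P(\ell_A(Y_A) \leq 1/2) \leq 1/2$.
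\end{proof}

The first claim needs reversibility. If $f=g$ is uniform on $[0,1)$, $A = [0,1/n)$ and $X_{i+1} = X_i+1/n$ modulo one, then $\hat p = p$ although $\ell_A(Y_A)/n = 1$. Here $U(Y_A)=1$, in agreement with Theorem~\ref{thm:main}.

\section{Conditions for the speed of convergence} \label{sec:speed}

We no longer assume reversibility, and we work under the following assumption, which independent samples satisfy with $\rho=0$.

\begin{assumption} \label{ass:gap}
	There is $\rho<1$, not depending on $r$, such that $\|Ph\|_2 \leq \rho\|h\|_2$ for every centered $h \in L^2$.
\end{assumption}

Let $\psi(x) = x^2\wedge|x|$ and $\Psi(\zeta) = n\,\E[\psi(\zeta(\ell_A(X)-1)/n)]$. This quantity is always finite, and it does not involve $P$.

\begin{theorem} \label{thm:speed}
	Let Assumption~\ref{ass:gap} hold and let $0<\zeta \leq n$. Then $\zeta(\hat p/p-1) \Rightarrow 0$ if and only if $\Psi(\zeta) \to 0$, and $\zeta(\hat p/p-1)$ is tight if and only if $\sup\Psi(\zeta)<\infty$. In particular, for $\zeta \ll \sqrt n$,
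	\begin{equation} \label{eq:speed}
		\zeta\Big(\frac{\hat p}p-1\Big) \Rightarrow 0 \quad\text{if and only if}\quad \zeta\,\E\Big[1\wedge\frac{\zeta\,\ell_A(Y_A)}n\Big] \to 0.
	\end{equation}
\end{theorem}

The choice $\zeta=1$ in~\eqref{eq:speed} is~\eqref{eq:BFMS}. The function $\psi$ is the one used by Klass~\cite{Klass} for the mean absolute error of independent sums, and for such sums the theorem can also be approached through the classical limit theory. The expectation in~\eqref{eq:speed} is the normalized integrated coverage of~\cite{BS} at level $n/\zeta$. The lower bound in~\cite{BS} concerns all estimators over a constructed family of targets, whereas~\eqref{eq:speed} concerns $\hat p$ for each given target.

We need two standard moment bounds, which we prove for completeness; see~\cite{Peligrad} for the first.

\begin{lemma} \label{lemma:moments}
	Under Assumption~\ref{ass:gap}, let $h$ be centered with $|h| \leq K$. Put $T = \sum_{i=1}^n h(X_i)$, $v = n\|h\|_2^2$ and $c = (1-\rho)/(1+\rho)$. Then $cv \leq \E[T^2] \leq v/c$ and $\E[T^4] \leq 24(1-\rho)^{-3}(v^2+K^2v)$.
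\end{lemma}

\begin{proof}
	Summing the covariances gives $\E[T^2] \leq v/c$. Let $H_i = \sum_{k=0}^{n-i}P^kh$ and $H_{n+1}=0$, so that $h = H_i-PH_{i+1}$. By Minkowski's inequality, $v \leq (1+\rho)^2\sum_i\|H_i\|_2^2$. The terms of $T = H_1(X_1) + \sum_{i=2}^n(H_i(X_i)-PH_i(X_{i-1}))$ are orthogonal, so $\E[T^2] \geq (1-\rho^2)\sum_i\|H_i\|_2^2 \geq cv$.

	For four ordered indices with successive gaps $i,j,k \geq 0$, the mean of the product of the four values of $h$ is $\langle hP_{-i}h,P_j(hP_kh)\rangle$. Splitting $hP_kh$ into its mean and its centered part bounds this by $\rho^{i+k}\|h\|_2^4 + \rho^{i+j+k}K^2\|h\|_2^2$. Summing over the indices gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
	Let $h = \zeta(\ell_A-1)/n$, which is centered and satisfies $h \geq -1$, and let $T = \sum_i h(X_i) = \zeta(S-1)$. For $K \geq 1$ put
	\[ h_K = h\wedge K, \qquad T_K = \sum_{i=1}^n h_K(X_i), \qquad m_K = n\E(h(X)-K)_+ = -\E[T_K]. \]
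	Writing $\Psi = \Psi(\zeta)$, the definition of $\psi$ gives
	\begin{equation} \label{eq:trunc}
		m_K \leq \Psi, \qquad n\|h_K\|_2^2 \leq K\Psi, \qquad n\P(h(X)>K) \leq \Psi/K.
	\end{equation}
	Hence $\E|T| \leq \sqrt{\Var(T_1)}+2m_1 \leq \sqrt{\Psi/c}+2\Psi$, and both conditions are sufficient.

	Suppose now that $T \Rightarrow 0$ while $\Psi \geq \theta>0$ along a subsequence, to which we restrict. The function $\Psi(\cdot)$ is continuous and vanishes at zero, and decreasing $\zeta$ preserves $T \Rightarrow 0$. We may thus assume $\Psi=\theta$. By~\eqref{eq:trunc} and Lemma~\ref{lemma:moments}, $T_K$ is bounded in $L^4$ for each fixed $K$. We have $T_1 \leq T_K \leq T$, and $T_K=T$ outside an event $B_K$ of probability at most $\theta/K$. Therefore $|T_K| \leq |T| + |T_1|\Ind{B_K}$, and for every $\eta>0$,
	\[ \E[T_K^2] \leq \E[T_K^2; |T|>\eta] + 2\eta^2 + 2\E[T_1^2; B_K]. \]
	Applying Cauchy--Schwarz to the first and last terms, we obtain $\limsup\E[T_K^2] \leq C/\sqrt K$, with $C$ independent of $K$.

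	In the other direction, Lemma~\ref{lemma:moments} gives
	\[ \E[T_K^2] \geq m_K^2 + cn\Var(h_K(X)) \geq cn\|h_K\|_2^2. \]
	Since $\psi(h) \leq h_K^2+(h-K)_+$, we deduce that $\theta \leq \E[T_K^2]/c + \sqrt{\E[T_K^2]}$. For large $K$ this is a contradiction, which proves the first equivalence.

	If $T$ is tight and $\Psi \to \infty$ along a subsequence, set $\zeta' = \zeta/\sqrt\Psi$ there. Then $\zeta'(S-1) \Rightarrow 0$, whereas $\Psi(\zeta') \geq 1$ because $\psi(sx) \geq s^2\psi(x)$ for $0 \leq s \leq 1$. This contradicts the first equivalence.

	Finally, $\psi(x+y) \leq 4\psi(x)+4\psi(y)$, and $n\psi(\zeta/n) = \zeta^2/n$. So for $\zeta \ll \sqrt n$, we have $\Psi \to 0$ if and only if $n\E[\psi(\zeta\ell_A(X)/n)] \to 0$. After a change of measure, this is the condition in~\eqref{eq:speed}.
\end{proof}

The theorem does not extend to $\zeta \gg n$. Take independent samples such that $\ell_A(X)$ equals $0$ and $2$ with probability $1/\zeta$ each, and $1$ otherwise. Then $\P(\hat p=p) \to 1$, although $\Psi(\zeta)=2$.

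\section{Exact thresholds in the Gaussian setting}

In this section $f$ is the $N(0,I)$ density and $A = \{x : x^\top u \geq \alpha\}$, with $\|u\|=1$ and $\alpha \to \infty$. The dimension is arbitrary. The rescaled overshoot $Z = \alpha(Y_A^\top u-\alpha)$ has density
\[ \nu(z) = c_\alpha e^{-z-z^2/(2\alpha^2)}, \quad z \geq 0, \qquad\text{and}\qquad p = \frac{e^{-\alpha^2/2}}{c_\alpha\alpha\sqrt{2\pi}}. \]
Using $1-x \leq e^{-x} \leq 1$ for $x \geq 0$, we see that $c_\alpha$, $\mu := \E[Z]$ and $\sigma := \sqrt{\Var(Z)}$ are all $1+O(\alpha^{-2})$.

\subsection{Hyperplane case: autoregressive sampling}

Let $g$ be the $N(\theta u,I)$ density, with $0 \leq \theta \leq \alpha$. For $\gamma \in (0,1]$, possibly vanishing, consider the chain
\[ X_{i+1} = \theta u + (1-\gamma)(X_i-\theta u) + \sqrt{1-(1-\gamma)^2}\;\varepsilon_{i+1}, \]
with independent $N(0,I)$ innovations. It is reversible with respect to $g$ and has spectral gap $\gamma$.

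\begin{lemma} \label{lemma:AR}
	Let $a = \alpha-\theta$. Then $\hat p$ is consistent if and only if
	\[ n \gg e^{a^2/2}\Big(\alpha+\frac1{\gamma(1+a)}\Big). \]
\end{lemma}

For the usual choice $\theta=\alpha$, independent sampling requires $n \gg \alpha$. Multiplying by the relaxation time would suggest $n \gg \alpha/\gamma$. The true condition is $n \gg \alpha+1/\gamma$: the two costs add up.

\begin{proof}[Proof of Lemma~\ref{lemma:AR}]
	Suppose that $\hat p$ is consistent. We have
	\begin{equation} \label{eq:ell-shift}
		\ell_A(Y_A) = c_\alpha\sqrt{2\pi}\,\alpha e^{a^2/2}e^{-\theta Z/\alpha},
	\end{equation}
	so Lemma~\ref{lemma:comparison} forces $n \gg \alpha e^{a^2/2}$. Let $\varphi$ equal $0$ below $a-1/(1+a)$, equal $1$ above $a$, and be affine in between. Let $\phi(x) = \varphi(x^\top u-\theta)$. Expanding $\varphi$ in Hermite polynomials and using $1-(1-\gamma)^k \leq k\gamma$, we get
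	\[ \cE(\phi) \leq \gamma\,\E[\varphi'(N)^2] \leq C\gamma(1+a)e^{-a^2/2}. \]
	Moreover $\E[\phi(Y_A)]-\E[\phi(X)] \geq \P(N \leq -1)$. If $n\cE(\phi)$ were bounded along a subsequence, a fixed multiple of $\phi$ would prevent $\Gamma \to 0$. Hence $n \gg e^{a^2/2}/(\gamma(1+a))$.

	For the converse, let $T,T'$ be independent copies of $a+Z/\alpha$, and let $B = 1+(T^2+T'^2)/2 \geq 1+a^2$. For $k \geq 1$ and $s = (1-\gamma)^k$, the variable $P_k\ell_A(Y_A)$ has the law of $\E[M_k \mid T]$, where, by Mehler's formula,
	\[ M_k = \frac1{\sqrt{1-s^2}}\exp\Big(\frac{2sTT'-s^2(T^2+T'^2)}{2(1-s^2)}\Big) \leq \frac{e^{sB/(1+s)}}{\sqrt{1-s^2}}. \]
	If $s \leq 1/2$, this gives $M_k-1 \leq CsBe^{B/3}$. If $s>1/2$, then $1-s \geq k\gamma/2$ and $s/(1+s) \leq 1/2-(1-s)/4$, so that $M_k \leq (k\gamma/2)^{-1/2}e^{B/2-Bk\gamma/8}$. Summing a geometric series in the first range, and comparing with an integral in the second, we find
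	\[ \sum_{k\geq1}(M_k-1)_+ \leq \frac{Ce^{B/2}}{\gamma\sqrt B} \leq \frac{Ce^{B/2}}{\gamma(1+a)}. \]
	Since $a \leq \alpha$, the expression of $\nu$ gives $\E[e^{T^2/4}] \leq 2c_\alpha e^{a^2/4}$, and so $\E[e^{B/2}] \leq Ce^{a^2/2}$. The coefficients in the definition of $U$ sum to one, so together with~\eqref{eq:ell-shift} we obtain
	\[ \E(U(Y_A)-1)_+ \leq \frac Cn\,e^{a^2/2}\Big(\alpha+\frac1{\gamma(1+a)}\Big). \]
	We conclude with~\eqref{eq:Sh}.
\end{proof}

\subsection{Hyperplane case: when is standard Monte Carlo faster?}

Let $g_A$ be the Gaussian density with the same mean and covariance as $Y_A$, which is the optimal Gaussian in the Kullback--Leibler sense. With independent samples from $g_A$, the estimator $\hat p$ is consistent as soon as $n \to \infty$~\cite[Section~3.2]{BFMS}. It is conjectured in~\cite[Section~4]{BFMS} that the standard Monte Carlo estimator $\hat p^{\mathrm{MC}}$ may nevertheless converge faster when $np \to \infty$. In that regime $\sqrt{np}\,(\hat p^{\mathrm{MC}}/p-1) \Rightarrow N$, so the next result settles the question.

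\begin{theorem} \label{thm:conjecture}
	Take independent samples from $g_A$. If $np \to \infty$ and $npe^{-2\alpha} \to c \in [0,\infty]$, then
	\[ \sqrt{np}\,\Big(\frac{\hat p}p-1\Big) \Rightarrow -e^{-7/2}\sqrt c. \]
	Thus $\hat p$ converges faster than $\hat p^{\mathrm{MC}}$ if $1 \ll np \ll e^{2\alpha}$, and slower if $np \gg e^{2\alpha}$.
\end{theorem}

Because $\Psi$ does not involve the kernel, Theorem~\ref{thm:speed} carries this threshold over to every $g_A$-invariant chain satisfying Assumption~\ref{ass:gap}. For such a chain and $np \to \infty$, the variable $\sqrt{np}\,(\hat p/p-1)$ vanishes if and only if $np \ll e^{2\alpha}$, and is tight if and only if $np = O(e^{2\alpha})$.

\begin{proof}[Proof of Theorem~\ref{thm:conjecture}]
	Under both $f|_A$ and $g_A$, the component orthogonal to $u$ is standard Gaussian and independent of the coordinate $z(x) = \alpha(x^\top u-\alpha)$. Hence $\ell_A = \nu(z)/\omega(z)$ on $A$, where $\omega$ is the $N(\mu,\sigma^2)$ density. Let $y>0$ be the unique solution of
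	\[ ne^{-y^2/2} = \sqrt{y\kappa}, \qquad\text{where } \kappa = 1+y/\alpha^2, \]
	and let $b = \mu+\sigma y$. Then $y \to \infty$, $\kappa/y \to 0$ and $y = \sqrt{2\log n}+o(1)$. We show that the error is dominated by the mass that $f|_A$ puts beyond $b$, namely
	\[ \beta := \P(Z>b) = \nu(b)\int_0^\infty e^{-(1+b/\alpha^2)x-x^2/(2\alpha^2)}\,\d x \sim \frac{\nu(b)}\kappa. \]

	Let $h = \ell_A\Ind{z \leq b}$. Then $\E[S_h] = 1-\beta$ and $\P(S \neq S_h) \leq n\P(N>y) \leq \sqrt{\kappa/y} \to 0$. On $[0,\infty)$ the function $Q = \log(\nu^2/\omega)$ is quadratic, with $Q'(z) = (z-\mu)/\sigma^2-2-2z/\alpha^2$. For large $r$, $Q'$ is increasing and $Q'(b/2) \geq y/4$. For $0 \leq z \leq b$ we then have $Q(b)-Q(z) = (b-z)Q'((b+z)/2) \geq (b-z)y/4$. Since $n\omega(b) = \sqrt{y\kappa}/(\sigma\sqrt{2\pi})$, it follows that
	\[ \Var(S_h) \leq \frac1n\int_0^b e^{Q(z)}\,\d z \leq \frac{4\nu(b)^2}{y\,n\omega(b)} \leq C\beta^2\Big(\frac\kappa y\Big)^{3/2} \ll \beta^2. \]
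	Therefore $(1-S)/\beta \Rightarrow 1$.

	It remains to find the limit of $\beta\sqrt{np}$. Let $t = \frac12\log(np)$, so that $e^{t-\alpha} \to \sqrt c$. Then $2\log n = \alpha^2+4t+O(\log\alpha)$ and
	\begin{equation} \label{eq:beta}
		\log(\beta\sqrt{np}) = t-b-\frac{b^2}{2\alpha^2}-\log\kappa+o(1).
	\end{equation}
	By passing to subsequences, we may assume that either $t \gg \alpha$ or $t = O(\alpha)$. In the first case $c=\infty$ and $b = O(\alpha+\sqrt t)$, so~\eqref{eq:beta} equals $t-o(t) \to \infty$. In the second case $\kappa \to 1$ and $b = \alpha+2t/\alpha+1+o(1)$, so~\eqref{eq:beta} equals
	\[ (t-\alpha)(1-2/\alpha)-\tfrac72+o(1). \]
	In both cases $\beta\sqrt{np} \to e^{-7/2}\sqrt c$.
\end{proof}

\section{Discussion: what is the speed without a spectral gap?}

Theorems~\ref{thm:main} and~\ref{thm:general} decide consistency for every Markov chain, while Theorem~\ref{thm:speed} identifies the speed only under Assumption~\ref{ass:gap}. Without this assumption, \eqref{eq:main} places the mean error between constant multiples of $\Delta$ and $\sqrt\Delta$, and both ends are attained. Lemma~\ref{lemma:AR} shows that replacing $n$ by $\gamma n$ in $\Psi$ cannot be the answer, even for $\zeta=1$. We do not know a simple quantity which determines the speed for all reversible chains.

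\end{document}
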